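# Exact convergence rates and optimal allocation of Metropolis moves for tempered cross-validation

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bayesian Lasso; case deletion; cross-validation; infinite variance; leverage; random-walk Metropolis; sequential Monte Carlo; tempering.

*MSC 2020:* Primary 65C05; secondary 62F15.

*Abstract:* Case-deletion importance weights can have infinite variance. One remedy is to remove the cases gradually within a sequential Monte Carlo sampler. This paper determines what that remedy achieves for the cross-validated predictive density in normal linear regression, including the Bayesian Lasso. The deleted cases have leverage $1/2<h<1$, the tempering schedule is fixed, and the $N$ particles start as independent draws from the full posterior. With any fixed number of random-walk Metropolis moves, the variance of the estimated normalizing constant remains infinite and its error is $N^{-(1-h)+o(1)}$, as for importance sampling. With a total of $\mu\log_2N$ moves per particle, the exact error exponent is found for every schedule and every allocation of the moves to stages. Its supremum is $\min\{1/2,\inf_{k\ge1}[(1-h)^{1/k}+\mu/k]\}$, in every dimension and for every symmetric, positive, continuous increment density. This gives a sharp threshold on $\mu$ for root-$N$ convergence. On a sufficiently fine schedule, a variant that moves tail particles more often has variance $O(1/N)$, with an average number of moves that is bounded in probability.

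*Résumé:* Cet article étudie la validation croisée par Monte Carlo séquentiel en régression linéaire normale, pour un effet de levier $1/2<h<1$, une suite de températures fixée et un échantillon initial exact. Un nombre fixe de pas de Metropolis à marche aléatoire n'améliore pas l'exposant de convergence de l'échantillonnage préférentiel. Pour un nombre logarithmique de pas, l'exposant exact et la répartition optimale des pas sont déterminés.

## 1. INTRODUCTION AND MOTIVATION

Bayesian cross-validation requires the posterior distribution given each training set. It is tempting to obtain all of these by reweighting one sample from the full posterior. Unfortunately, deleting cases thickens the tails of the posterior, and in linear regression the weights have infinite variance once the leverage of the deleted cases exceeds $1/2$ (Peruggia, 1997; Epifani, MacEachern & Peruggia, 2008).

Bornn, Doucet & Gottardo (2010) proposed removing the cases a fraction at a time with a sequential Monte Carlo (SMC) sampler, which resamples the particles and moves them with a Markov kernel between reweightings. They proved that small enough fractions give every incremental weight a finite variance. They noted that this does not settle the variance of the final estimate, and suggested that mixing conditions on the kernels would control it asymptotically. Han & Gelman (2025) have since developed an adaptive version for hierarchical models.

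The product of the incremental weights at a fixed point is still the original heavy-tailed weight, so any gain must come from the moves. We therefore ask how many moves are needed, and where along the path they should be made.

The available answers are sufficient conditions. Marion, Mathews & Schmidler (2025) obtain finite-sample guarantees with unbounded weights when every stage is run to within $O(1/N)$ of equilibrium, where $N$ is the number of particles. Le Fay, Chopin & Vihola (2026) give bounds of this kind for normalizing constants. For geometrically ergodic kernels, these results ask for order $\log N$ relaxation times at every stage. They do not say what happens with fewer moves. Golowich et al. (2026) allow heavy tails in upper bounds on the sampling error of SMC, under a separate bounded-ratio condition. Silva & Zanella (2024) avoid infinite variance by simulating from a mixture of case-deleted posteriors instead.

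In this paper we give matching upper and lower bounds for random-walk Metropolis moves in normal linear regression. We consider fixed schedules, exact initial draws and leverage $1/2<h<1$. A fixed number of moves leaves the convergence exponent of importance sampling unchanged. Root-$N$ convergence of the predictive density estimate sets in when the total number of moves per particle passes

$$\log_2N\times\max_{k\ge1}\,k\left\{\tfrac12-(1-h)^{1/k}\right\}.$$

The relaxation time does not appear in this threshold. What matters is that, far in the tails, a random-walk proposal is rejected half of the time.

Section 2 describes the model and the sampler. Section 3 gives the convergence rates. Section 4 optimizes the allocation of moves, first along the path and then across particles. Section 5 concludes, and all proofs are in the Appendix.

## 2. TEMPERED CASE DELETION

Let the full posterior of $\theta\in\mathbb R^d$ be proportional to $e^{-V}$, and let $e^{-U}$ be the likelihood of a set $S$ of $s$ cases. Throughout, we assume that

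$$V(\theta)=\tfrac12\theta^{\mathrm T}A\theta+F(\theta)-\nu\log|\theta_d|,\qquad U(\theta)=\tfrac12\theta^{\mathrm T}B\theta+G(\theta)-\omega\log|\theta_d|. \tag{1}$$

Here $A$ is positive definite, $B$ is positive semi-definite, $F$ and $G$ are Lipschitz, and $0\le\omega\le\nu/2$. If $\nu>0$, the hyperplane $\theta_d=0$ is removed from the state space. We call the largest eigenvalue $h$ of $A^{-1}B$ the *leverage*, and assume that $1/2<h<1$.

Two versions of the regression $\mathbf y\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$ have this form.

*Known variance.* Take $\theta=\boldsymbol\beta$, a design of full column rank, and any prior with a Lipschitz log-density, such as the double exponential. Then $\nu=\omega=0$, and $h$ is the largest eigenvalue of the block $H_S$ of the hat matrix.

*Unknown variance.* Take the Bayesian Lasso prior of Park & Casella (2008), with $\pi(\sigma^2)\propto1/\sigma^2$. Suppose that $[\mathbf X,\mathbf y]$ has full column rank and $n\ge2s+1$. Put $\theta=(\boldsymbol\beta/\sigma,1/\sigma)$ and extend the density by the symmetry $\theta\mapsto-\theta$. Then $\nu=n-1$ and $\omega=s$. The leverage is the largest eigenvalue of $H_S+e_Se_S^{\mathrm T}/\mathrm{RSS}$, where $e_S$ contains the least-squares residuals of the deleted cases and RSS is the residual sum of squares. The single inequality $\alpha h<1$ combines the leverage and residual conditions of Epifani et al. (2008) for a finite moment of order $\alpha$.

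Our target is

$$Z=\frac{\int e^{U-V}\,\mathrm d\theta}{\int e^{-V}\,\mathrm d\theta}=\frac1{p(\mathbf y_S\mid\mathbf y_{\backslash S})},$$

so that $-\log Z$ is the cross-validated log score.

### 2.1. The SMC Algorithm

A *schedule* is a sequence $0=\gamma_0<\dots<\gamma_T=1$ that does not depend on $N$. Define

$$V_t=V-\gamma_tU,\qquad \pi_t\propto e^{-V_t},\qquad w_t=\pi_t/\pi_{t-1},\qquad u_t=1-h\gamma_t.$$

Thus $u_t$ is the fraction of the posterior precision that remains, in the worst direction, at stage $t$. The weight $w_{t+1}$ has finite variance under $\pi_t$ when $u_{t+1}/u_t>1/2$. Given kernels $K_t$ with invariant distributions $\pi_t$, the algorithm is as follows.

1. Draw $\theta_0^{(1)},\dots,\theta_0^{(N)}$ independently from $\pi_0$, and set $\hat Z=1$.
2. For $t=1,\dots,T$:
   - *Reweight.* Give particle $i$ the weight $\exp\{(\gamma_t-\gamma_{t-1})U(\theta_{t-1}^{(i)})\}$, and multiply $\hat Z$ by the average weight.
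   - *Resample and move.* If $t<T$, resample multinomially and move each particle independently with $K_t$, giving $\theta_t^{(1)},\dots,\theta_t^{(N)}$.

The estimate $\hat Z$ is unbiased, and $T=1$ is ordinary importance sampling. We say that $\hat Z$ has *error exponent* $\kappa$ if, as $N\to\infty$,

$$\mathbb E|\hat Z/Z-1|=N^{-\kappa+o(1)}\qquad\text{and}\qquad \frac{\log|\hat Z/Z-1|}{\log N}\to-\kappa\ \text{ in probability}.$$

The second condition says that the rate describes typical runs. It also transfers to the log score.

## 3. CONVERGENCE RATES

### 3.1. A Fixed Number of Moves

Call a kernel $K$ *local* if, for every $\delta>0$,

$$K\big(\theta,\{\theta':|\theta'-\theta|\le\delta|\theta|\}\big)\ge e^{-\delta|\theta|^2}\quad\text{for all sufficiently large }|\theta|.$$

This is a weak requirement. Finite compositions of local kernels are local. A Metropolis–Hastings kernel is local whenever its proposal is, since a rejection also leaves the chain in the ball. This covers every random-walk proposal, as well as independence proposals with Student $t$ densities.

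**Theorem 1.** *Assume the model of Section 2, and let $K_1,\dots,K_{T-1}$ be local kernels that do not depend on $N$. For every schedule:*

*(a) $\mathbb E\hat Z^c=\infty$ for every $N$ and every $c>1/h$. In particular, $\hat Z$ has infinite variance.*

*(b) $\hat Z$ has error exponent $1-h$.*

*(c) If $w_T\varphi$ is bounded and $\pi_T(\varphi)\ne0$, then the final weighted average $\hat\varphi$ of $\varphi$ satisfies $\log|\hat\varphi-\pi_T(\varphi)|/\log N\to-(1-h)$ in probability.*

Refining the schedule gives each incremental weight as many moments as we please, yet it leaves the exponent at its value for $T=1$. Fast mixing does not help either. The Student $t$ independence sampler is uniformly ergodic here, and so is the kernel that draws exactly from $\pi_t$ with probability $0.99$ and otherwise stays put. Both are local. Part (c) shows that the slow rate also affects quantities such as case-deleted probabilities of compact sets.

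A full Gibbs sweep, by contrast, need not be local. The theorem therefore does not contradict the numerical results that Bornn et al. (2010) obtained with a Gibbs sampler.

### 3.2. A Logarithmic Number of Moves

Let $M_t$ be the random-walk Metropolis kernel for $\pi_t$ in the coordinates $\theta$. We assume from now on that its increment density is symmetric, continuous and positive on $\mathbb R^d$. This density may depend on $t$, but not on $N$. Take

$$K_t=M_t^{m_t},\qquad m_t/\log_2N\to\mu_t\in[0,\infty),\qquad t=1,\dots,T-1. \tag{2}$$

For $0\le t<r\le T$, define

$$\kappa_{t,r}=\frac{u_r}{u_t}+\sum_{t<j<r}\mu_j,\qquad\qquad \bar\kappa=\min_{t<r}\kappa_{t,r}.$$

**Theorem 2.** *Assume the model of Section 2 and the kernels (2). Then $\hat Z$ has error exponent $\min(1/2,\bar\kappa)$. If $\bar\kappa>1/2$ and every $m_t\to\infty$, then*

$$\sqrt N\,(\hat Z/Z-1)\ \Longrightarrow\ N\Big(0,\ \sum_{t=0}^{T-1}\operatorname{Var}_{\pi_t}(w_{t+1})\Big). \tag{3}$$

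The limiting variance in (3) is the one that independent exact sampling at every stage would give. By Theorem 1(a), this limit holds even though $\hat Z$ has infinite variance for every $N$.

Informally, the formula arises as follows. At the most extreme particle of stage $t$, the weights of stages $t+1,\dots,r$ multiply to about $N^{1-u_r/u_t}$. A descendant of that particle collects all of these weights by rejecting every proposal in between, and each rejection has probability close to $1/2$. After averaging over $N$ particles, the contribution is $N^{-\kappa_{t,r}}$. The theorem says that the worst window $(t,r)$ determines the error, unless ordinary Monte Carlo noise is larger. In particular, a total of $o(\log N)$ moves still gives the exponent $1-h$.

## 4. ALLOCATING THE MOVES

### 4.1. Along the Path

Suppose that we can afford $\mu\log_2N$ moves per particle in total. We may choose the number of stages, their temperatures and the share of moves that each receives.

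**Theorem 3.** *In the setting of Theorem 2, fix $\mu\ge0$. The supremum of $\bar\kappa$ over all schedules and all allocations with $\sum_t\mu_t\le\mu$ is*

$$\inf_{k\ge1}\left\{(1-h)^{1/k}+\frac\mu k\right\}, \tag{4}$$

*where $k$ ranges over the integers. Consequently, with*

$$\mu^*(h)=\max_{k\ge1}\,k\left\{\tfrac12-(1-h)^{1/k}\right\},$$

*every choice has error exponent below $1/2$ when $\mu<\mu^*(h)$, while some choice satisfies (3) when $\mu>\mu^*(h)$.*

The proof is constructive. The schedule defined by $1-h\gamma_t=(1-h)^{t/T}$, with the allocation (A9), comes within $T^{-1}\log\{1/(1-h)\}$ of (4).

The maximand in $\mu^*$ is concave in $k$, and comparing $k=1$ with $k=2$ gives

$$\mu^*(h)=h-\tfrac12\qquad\text{for }\ \tfrac12<h\le\sqrt2-\tfrac12\approx0.914.$$

For higher leverage, several disjoint windows constrain the allocation at once. Some values follow.

| $h$ | 0.6 | 0.9 | 0.95 | 0.99 | 0.999 |
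|---|---|---|---|---|---|
| maximizing $k$ | 1 | 1 | 2 | 3 | 4 |
| $\mu^*(h)$ | 0.100 | 0.400 | 0.553 | 0.854 | 1.289 |

As $h\to1$, we have $\mu^*(h)\sim c_*\log\{1/(1-h)\}$, where $c_*=\max_{x>0}(1/2-e^{-x})/x\approx0.187$.

Equal spacing, $\gamma_t=t/T$, with equal numbers of moves is much more expensive in this limit. For $h\ge3/4$, take $j=\lceil3T(1-h)/h\rceil$. Then $\kappa_{T-j,T}\le1/4+(j-1)\mu_1$. An exponent of $1/2$ therefore requires a total budget of at least $h/\{24(1-h)\}$, whatever the value of $T$.

### 4.2. Across the Particles

The factor $\log N$ is the price of giving every particle the number of moves that only a few of them need. We can avoid it, while preserving $\pi_t$, by changing the clock. Time changes are a known way to improve the ergodicity of a sampler (Bertazzi & Vasdekis, 2025; Zhou, 2025).

Let $\Lambda_t=V_t+c_t$, with the constant $c_t$ chosen so that $\Lambda_t\ge1$. Let $\tilde M_t$ be the random-walk Metropolis kernel for the density proportional to $\pi_t\Lambda_t^2$, with increments as in Section 3.2. A particle at $\theta$ waits an exponential time of rate $\Lambda_t(\theta)^2$ and then takes one step of $\tilde M_t$. Let $K_t$ be the result of running this process for one unit of time.

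**Theorem 4.** *Assume the model of Section 2, and suppose that $u_{t+1}/u_t>1/2$ for all $t$. The kernels just defined leave the $\pi_t$ invariant, and there is a constant $C$ such that $\operatorname{Var}(\hat Z/Z)\le C/N$ for every $N\ge1$. The average number of Metropolis steps per particle is bounded in probability as $N\to\infty$.*

With these kernels, then, a step-by-step condition on the weights does control the variance of the final estimate.

## 5. EXTENSIONS AND CONCLUSIONS

For the models considered here, tempering with a fixed number of random-walk Metropolis moves converges with the same exponent as the importance sampler that it replaces. Recovering the root-$N$ rate takes a logarithmic number of moves, with a constant that depends only on the leverage. Alternatively, it can be recovered by directing the moves to the tails.

These are statements about exponents. The constants and the $o(1)$ terms depend on the dimension, the data and the proposal, and at moderate $N$ good mixing in the centre of the distribution may matter more than the tails do. The threshold $\mu^*(h)\log_2N$ should not be read as a tuning rule for small samples.

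Several cases remain open. We have not treated schedules chosen from the observed effective sample size, or initial particles produced by a Markov chain. Theorems 2 and 3 concern the normalizing constant. For posterior expectations, later moves can erase earlier errors, and we expect the exponent to involve the spectral gap.

## APPENDIX

Below, $C$ denotes constants that do not depend on $N$, $\theta$ or the numbers of moves. We write $\|f\|_{t,b}$ for the norm of $f$ in $L^{1/(1-b)}(\pi_t)$, where $0\le b<1$.

**Tail bounds.** Each $V_t$ has the form of $V$ in (1), with the positive definite matrix $A_t=A-\gamma_tB$ and the coefficient $\nu_t=\nu-\gamma_t\omega\ge\nu/2$. Hence $V_t\ge|\theta|^2/C-C$, and the sublevel sets of $V_t$ are compact subsets of the state space.

Fix $h'\in(h,1)$, to be taken as close to $h$ as needed, and put $u'_t=1-h'\gamma_t$. Since $h'A-B$ is positive definite and $h'\nu\ge\omega$, the function $h'V-U$ is bounded below. The identity

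$$u'_tV_r-u'_rV_t=(\gamma_r-\gamma_t)(h'V-U)$$

then gives $V_t/u'_t\le V_r/u'_r+C$ for $t\le r$. Define $L_{t,r}=\exp\{(1-u'_r/u'_t)V_t\}$, so that $L_{r,r}=1$. As $w_{t+1}\propto e^{V_t-V_{t+1}}$, we obtain, for $t<r$,

$$w_{t+1}L_{t+1,r}\le CL_{t,r},\qquad\qquad \|L_{t,r}\|_{t,b}<\infty\ \text{ if }b<u'_r/u'_t. \tag{A1}$$

In particular, $\|w_{t+1}\|_{t,b}<\infty$ for $b<u_{t+1}/u_t$. From (1) we also have

$$U(\theta)\ge\tfrac12\theta^{\mathrm T}B\theta-C(1+|\theta|). \tag{A2}$$

Choose $v$ with $v^{\mathrm T}Av=1$ and $v^{\mathrm T}Bv=h$. For $x\ge1$, let $\mathcal A(x)$ be the unit ball centred at $xv\pm(0,\dots,0,2)^{\mathrm T}$, with the sign chosen so that $|\theta_d|\ge1$ on the ball. Uniformly on $\mathcal A(x)$,

$$V_t=u_tx^2/2+O(x),\qquad \theta^{\mathrm T}B\theta=hx^2+O(x). \tag{A3}$$

**The error decomposition.** We use the standard martingale decomposition (Del Moral, 2004). Let $\eta_t$ be the empirical measure of the particles $\theta_t^{(i)}$, and let $\mathcal F_t$ be the history up to and including their generation. Given $\mathcal F_{t-1}$, these particles are independent with common law $\Phi_t$, where

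$$\Phi_0=\pi_0,\qquad \Phi_t(f)=\eta_{t-1}(w_tK_tf)/\eta_{t-1}(w_t).$$

Put $R_t=\prod_{j<t}\eta_j(w_{j+1})$. This is $\mathcal F_{t-1}$-measurable, and $R_T=\hat Z/Z$. Since $R_t\Phi_t(f)=R_{t-1}\eta_{t-1}(w_tK_tf)$, induction gives

$$\mathbb E\{R_t\Phi_t(f)\}=\mathbb E\{R_t\eta_t(f)\}=\pi_t(f). \tag{A4}$$

Define $g_{T-1}=w_T$ and $g_t=w_{t+1}K_{t+1}g_{t+1}$, so that $\pi_t(g_t)=1$. Telescoping gives

$$R_T-1=\sum_{t=0}^{T-1}D_t,\qquad D_t=R_t(\eta_t-\Phi_t)(g_t),\qquad \mathbb E(R_T\mid\mathcal F_t)=R_t\eta_t(g_t).$$

**Lemma 1.** *For any invariant kernels, possibly depending on $N$, and any $t<T$:*

*(i) $\mathbb E|R_t(\eta_t-\Phi_t)(f)|\le3N^{-b}\|f\|_{t,b}$ for $0\le b\le1/2$.*

*(ii) $\mathbb E|D_t|=O(N^{-b})$ for $b<\min(1/2,u_T/u_t)$.*

*(iii) For bounded $f$ and $b<\min(1/2,u_t)$, we have $\mathbb E|R_t\eta_t(f)-\pi_t(f)|=O(N^{-b})$. Moreover $R_t\to1$, and for every fixed $f\in L^1(\pi_t)$ both $\eta_t(f)$ and $\Phi_t(f)$ tend to $\pi_t(f)$, all in probability.*

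*Proof.* Part (i) is a truncation argument of the kind used by Chatterjee & Diaconis (2018) and Golowich et al. (2026). Let $c=1/(1-b)$ and scale $f$ so that $\pi_t(|f|^c)=1$. Write $f=f_1+f_2$, where $f_1=f\mathbf 1\{|f|\le N^{1/c}\}$. By conditioning, the Cauchy–Schwarz inequality and (A4), the first part contributes at most

$$N^{-1/2}\,\mathbb E\{R_t\Phi_t(f_1^2)^{1/2}\}\le N^{-1/2}\pi_t(f_1^2)^{1/2}\le N^{-b}.$$

The second contributes at most $2\pi_t(|f_2|)\le2N^{-b}$.

For $0<b<b'<1$, write $\pi_j\{(w_{j+1}|f|)^c\}=\pi_{j+1}(w_{j+1}^{c-1}|f|^c)$. Hölder's inequality, together with the fact that $K_{j+1}$ contracts every norm $\|\cdot\|_{j+1,b'}$, gives

$$\|w_{j+1}K_{j+1}f\|_{j,b}\le\|w_{j+1}\|_{j,b/b'}^{\,b'}\,\|f\|_{j+1,b'}. \tag{A5}$$

The first factor on the right is finite if $b/b'<u_{j+1}/u_j$. Backward induction now gives $\|g_t\|_{t,b}\le C$ for $b<u_T/u_t$, and (ii) follows from (i).

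For (iii), put $f_t=f$ and $f_j=w_{j+1}K_{j+1}f_{j+1}$ for $j<t$. Then

$$R_t\eta_t(f)-\pi_t(f)=\sum_{j\le t}R_j(\eta_j-\Phi_j)(f_j),$$

and omitting the term $j=t$ gives $R_t\Phi_t(f)-\pi_t(f)$. For bounded $f$, (A5) bounds $\|f_j\|_{j,b}$ whenever $b<u_t/u_j$, so (i) gives the stated rate for both quantities. Taking $f=1$ shows that $R_t\to1$. Integrable $f$ are handled by truncation and (A4). ■

**Lemma 2.** *For any invariant kernels, possibly depending on $N$:*

*(i) $P(|R_T-1|\le N^{-1/2-\epsilon})\to0$ for every $\epsilon>0$.*

*(ii) Let $t<T$ and $0<\kappa<1/2$. Suppose that $\sum_{j>t}\mathbb E|D_j|=O(N^{-\kappa'})$ for some $\kappa'>\kappa$, and that for every small $\epsilon>0$,*

$$N\,\Phi_t(g_t\ge N^{1-\kappa-\epsilon})\to\infty\quad\text{in probability}. \tag{A6}$$

*Then $P(|R_T-1|\le N^{-\kappa-\epsilon})\to0$ for every $\epsilon>0$.*

*Proof.* Write $Q(Y;\ell)=\sup_yP(y\le Y\le y+\ell)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent and identically distributed $Y_i$ and $0<\ell_0\le\ell$,

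$$Q\Big(\sum_{i=1}^NY_i;\ell\Big)\le C_0\,\frac{\ell}{\ell_0}\,\big[N\{1-Q(Y_1;\ell_0)\}\big]^{-1/2},$$

where $C_0$ is an absolute constant. In both parts it suffices to treat small $\epsilon$.

For (ii), discard the event that $R_t<1/2$ or $|\sum_{j>t}D_j|>N^{-\kappa-\epsilon}$, whose probability tends to zero. The inequality $|R_T-1|\le N^{-\kappa-\epsilon}$ then confines $\sum_ig_t(\theta_t^{(i)})$ to an $\mathcal F_{t-1}$-measurable interval of length $\ell=8N^{1-\kappa-\epsilon}$. Apply the inequality conditionally on $\mathcal F_{t-1}$, with $\ell_0=\ell$. Any interval of length $\ell$ misses either $[0,\ell]$ or $(2\ell,\infty)$, so

$$1-Q(Y_1;\ell)\ge\min\{\Phi_t(g_t\le\ell),\ \Phi_t(g_t>2\ell)\}.$$

The first probability tends to 1 by (A4) and Markov's inequality. The second, multiplied by $N$, diverges by (A6) with $\epsilon/2$ in place of $\epsilon$. Thus the conditional probability of the interval tends to zero in probability, which proves (ii).

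For (i), argue in the same way with $t=T-1$ and $\ell=4N^{1/2-\epsilon}$. Since $w_T$ is not almost surely constant, Lemma 1(iii) provides a fixed $\ell_0$ for which $1-Q(Y_1;\ell_0)$ exceeds a positive constant with probability tending to one. The resulting bound is $O(N^{-\epsilon})$. ■

*Proof of Theorem 1.* Consider a single chain with $\theta_0=\theta$ and $\theta_j\sim K_j(\theta_{j-1},\cdot)$. Then

$$g_0(\theta)=Z^{-1}\,\mathbb E\exp\Big\{\sum_{j<T}(\gamma_{j+1}-\gamma_j)U(\theta_j)\Big\}.$$

Fix $\delta>0$. By locality, for large $|\theta|$ the whole chain stays within $\delta|\theta|$ of $\theta$ with probability at least $e^{-\delta|\theta|^2}$. As $\delta$ is arbitrary, (A2) gives $\log g_0(\theta)\ge\theta^{\mathrm T}B\theta/2-o(|\theta|^2)$. By (A3),

$$g_0\ge e^{hx^2/2-o(x^2)}\ \text{ on }\mathcal A(x),\qquad \pi_0\{\mathcal A(x)\}=e^{-x^2/2+O(x)}.$$

Letting $x\to\infty$ shows that $\pi_0(g_0^c)=\infty$ for $c>1/h$. Since $\mathbb E(R_T\mid\mathcal F_0)\ge g_0(\theta_0^{(1)})/N$, Jensen's inequality gives (a).

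The upper bound in (b) is Lemma 1(ii). For the lower bound, apply Lemma 2(ii) with $t=0$ and $\kappa=1-h$. Its first hypothesis holds because $\min(1/2,u_T/u_j)>1-h$ for $j\ge1$. For (A6), take $x^2/2=(1-\epsilon)\log N$. Then $N\pi_0\{\mathcal A(x)\}=N^{\epsilon+o(1)}$, and $g_0\ge N^{h-\epsilon}$ on $\mathcal A(x)$ for large $N$.

For (c), write

$$R_T\{\hat\varphi-\pi_T(\varphi)\}=\{R_{T-1}\eta_{T-1}(w_T\varphi)-\pi_T(\varphi)\}-\pi_T(\varphi)(R_T-1).$$

By Lemma 1(iii), the first term on the right is $O_P(N^{-b})$ for some $b>1-h$. By (b), the second term dominates. ■

The next lemma refines the classical drift calculation for negative powers of the target density (Roberts & Tweedie, 1996; Jarner & Hansen, 2000). We need the value of the limiting constant.

**Lemma 3.** *Let $0<a<1$ and $W=e^{aV_t}$. The ratios $M_tW/W$ and $\tilde M_tW/W$ are bounded, and each has limit superior at most $1/2$ as $V_t(\theta)\to\infty$. The rejection probability of $M_t$ tends to $1/2$ as $|\theta|\to\infty$ with $|\theta_d|\ge1$.*

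*Proof.* Let $\xi$ be the increment, and put $\Delta=V_t(\theta+\xi)-V_t(\theta)$. With $\log^-y=\max(-\log y,0)$, we have

$$\Delta=\xi^{\mathrm T}A_t\theta-\nu_t\log^-|\theta_d|+Y_\theta,$$

where the family $\{Y_\theta\}$ is tight. Indeed, $Y_\theta$ is the sum of $\xi^{\mathrm T}A_t\xi/2$, a term bounded by $C|\xi|$, and $-\nu_t\log\{|\theta_d+\xi_d|/\max(1,|\theta_d|)\}$. The ratio inside this logarithm is at most $1+|\xi_d|$. It is at least $1/2$ with high probability when $|\theta_d|$ is large. For bounded $\theta_d$, it is uniformly unlikely to be near zero, because $\xi_d$ has a density.

Take any sequence along which $V_t(\theta)\to\infty$. Then $\varsigma=|A_t\theta|+\nu_t\log^-|\theta_d|\to\infty$. Along a subsequence, $(A_t\theta,\ \nu_t\log^-|\theta_d|)/\varsigma$ converges to some $(z,z_0)$ with $z_0\ge0$ and $|z|+z_0=1$. Hence $\Delta/\varsigma\to\xi^{\mathrm T}z-z_0$ in probability. This limit is almost surely nonzero. By symmetry it is positive with probability at most $1/2$, and with probability exactly $1/2$ if $z_0=0$.

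For either kernel, the ratio in the lemma equals $\mathbb E(1-p+pe^{a\Delta})$, where $p$ is the acceptance probability of the proposal. For $M_t$, we have $p=\min(1,e^{-\Delta})$. For $\tilde M_t$, the term $e^{-\Delta}$ is multiplied by a factor between $(1+|\Delta|)^{-2}$ and $(1+|\Delta|)^2$, because $\Lambda_t\ge1$. In both cases the integrand is bounded, tends to 0 as $\Delta\to-\infty$, and tends to 1 as $\Delta\to+\infty$, uniformly in $\theta$. Its expectation therefore tends to $P(\xi^{\mathrm T}z>z_0)\le1/2$ along the subsequence.

The same argument applies to $\mathbb E(1-p)$, with $z_0=0$ when $|\theta_d|\ge1$. ■

It follows that $M_tW\le\varrho W+C$ for any $\varrho\in(1/2,1)$. Iterating,

$$M_t^m\,e^{aV_t}\le\varrho^m e^{aV_t}+C\qquad\text{for all }m\ge0. \tag{A7}$$

*Proof of Theorem 2.* Write $m(t,r)=\sum_{t<j<r}m_j$.

*Step 1: the upper bound.* We claim that

$$g_t\le C\sum_{r>t}\varrho^{m(t,r)}L_{t,r}. \tag{A8}$$

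For $t=T-1$ this is (A1). If it holds at $t+1$, then (A7) gives

$$K_{t+1}g_{t+1}\le C_1+C\sum_{r>t+1}\varrho^{m(t,r)}L_{t+1,r}$$

for some constant $C_1\ge1$. Multiplying by $w_{t+1}$ and using (A1) proves (A8) at $t$.

Split $g_t$ into nonnegative parts, each dominated by one term of (A8), and apply Lemma 1(i) to each part. This gives

$$\mathbb E|D_t|\le C\sum_{r>t}\varrho^{m(t,r)}N^{-b_r}$$

for any $b_r\le1/2$ with $b_r<u'_r/u'_t$. Since $\varrho$ may be taken arbitrarily close to $1/2$, and $h'$ to $h$,

$$\mathbb E|D_t|\le N^{-\min(1/2,\ \min_{r>t}\kappa_{t,r})+o(1)}.$$

Summing over $t$ gives the upper bound.

*Step 2: large values of $g_t$.* If $\bar\kappa\ge1/2$, the lower bound is Lemma 2(i). Suppose then that $\kappa=\bar\kappa<1/2$. Choose $(t,r)$ with $\kappa_{t,r}=\kappa$ and $t$ as large as possible. Step 1 verifies the first hypothesis of Lemma 2(ii), so it remains to prove (A6).

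Let $\mathcal A=\mathcal A(x)$, where $u_tx^2/2=(1-\epsilon)\log N$. By (A3), $N\pi_t(\mathcal A)=N^{\epsilon+o(1)}$. Keep only the paths that reject all proposals at stages $t+1,\dots,r-1$. By Lemma 3, uniformly for $\theta\in\mathcal A$,

$$g_t(\theta)\ge\frac{\pi_r(\theta)}{\pi_t(\theta)}\,\{\tfrac12-o(1)\}^{m(t,r)}\,K_rg_r(\theta),$$

where the last factor is read as 1 if $r=T$.

We show that this last factor is at least $N^{-o(1)}$ when $r<T$. Let $\Lambda=V+C\ge1$. The tail bounds give $|\theta|^2\le C\Lambda$ and $\Lambda/C-C\le V_j\le C\Lambda$ for every $j$. By (A7) and Jensen's inequality, $K_jV_j\le V_j+C$, and hence $K_j\Lambda\le C\Lambda$. So a chain started at $\theta\in\mathcal A$ and moved successively by $K_r,\dots,K_{T-1}$ has $\mathbb E|\theta_j|=O(x)$ at each stage. Jensen's inequality and (A2) now give

$$K_rg_r(\theta)\ge C^{-1}\exp\Big\{\sum_{j=r}^{T-1}(\gamma_{j+1}-\gamma_j)\,\mathbb EU(\theta_j)\Big\}\ge e^{-O(x)}=N^{-o(1)}.$$

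By (A3), $\pi_r/\pi_t=N^{(1-\epsilon)(1-u_r/u_t)+o(1)}$ on $\mathcal A$. Therefore $g_t\ge N^{1-\kappa-\epsilon}$ on $\mathcal A$ for large $N$.

*Step 3: the particles reach $\mathcal A$.* We need $N\Phi_t(\mathcal A)\to\infty$ in probability. This is immediate if $t=0$. If $t\ge1$, then $\mu_t>0$, since otherwise $\kappa_{t-1,r}<\kappa_{t,r}$.

Choose $a\in(0,1)$ with $a<\mu_t\log_2(4/3)$. On $\mathcal A$ we have $e^{aV_t}\le N^{a+o(1)}$, so (A7) with $\varrho=3/4$ gives $M_t^{m_t-1}e^{aV_t}\le C$ there. By Markov's inequality, there is a fixed sublevel set $\mathcal B$ of $V_t$ with $\pi_t(\mathcal B)>0$ such that

$$M_t^{m_t-1}(\theta',\mathcal B)\ge\tfrac12\qquad\text{for all }\theta'\in\mathcal A.$$

The set $\mathcal B$ is compact and the increment density is positive and continuous. Hence $M_t(\theta,\cdot)\ge c_0\,\pi_t(\cdot\cap\mathcal B)$ for all $\theta\in\mathcal B$ and some $c_0>0$. For such $\theta$, reversibility gives

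$$K_t(\theta,\mathcal A)\ge c_0\int_{\mathcal B}\pi_t(\mathrm d\theta')M_t^{m_t-1}(\theta',\mathcal A)=c_0\int_{\mathcal A}\pi_t(\mathrm d\theta')M_t^{m_t-1}(\theta',\mathcal B)\ge\frac{c_0}2\pi_t(\mathcal A).$$

Consequently,

$$\Phi_t(\mathcal A)\ge\frac{c_0}2\,\pi_t(\mathcal A)\,\frac{\eta_{t-1}(w_t\mathbf 1_{\mathcal B})}{\eta_{t-1}(w_t)}.$$

The last ratio tends to $\pi_t(\mathcal B)$ by Lemma 1(iii). This proves (A6), and with it the error exponent.

*Step 4: the central limit theorem.* Suppose that $\bar\kappa>1/2$ and every $m_t\to\infty$. Since $\kappa_{t,t+1}>1/2$, we have $w_{t+1}\in L^2(\pi_t)$. For $t\le T-2$, put $\tilde g=K_{t+1}g_{t+1}$. In $L^1$ norms,

$$\|g_t-w_{t+1}\|_{t,0}=\|\tilde g-1\|_{t+1,0}\le\|g_{t+1}-w_{t+2}\|_{t+1,0}+\|M_{t+1}^{m_{t+1}}w_{t+2}-1\|_{t+1,0}.$$

The last term tends to zero because $M_{t+1}$ is irreducible and aperiodic. By backward induction, $\|\tilde g-1\|_{t+1,0}\to0$. With $C_1$ as in Step 1, write

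$$g_t-w_{t+1}=w_{t+1}\{\min(\tilde g,C_1)-1\}+w_{t+1}(\tilde g-C_1)_+.$$

The first term tends to zero in $L^2(\pi_t)$ by dominated convergence. By Lemma 1(i), it contributes $o(N^{-1/2})$ to $\mathbb E|D_t|$.

The second term is at most $C\sum_{r>t+1}\varrho^{m(t,r)}L_{t,r}$, and we split it as in Step 1. If $u_r/u_t>1/2$, we may take $b_r=1/2$ and use $\varrho^{m(t,r)}\to0$. Otherwise we use $\kappa_{t,r}>1/2$, taking $\varrho$ and $h'$ close enough to $1/2$ and $h$. Either way the contribution is $o(N^{-1/2})$. Hence

$$\sqrt N(R_T-1)=\sum_{t<T}R_t\sqrt N(\eta_t-\Phi_t)(w_{t+1})+o_P(1).$$

By Lemma 1(iii), $R_t\to1$ and $\operatorname{Var}_{\Phi_t}(w_{t+1})\to\operatorname{Var}_{\pi_t}(w_{t+1})$ in probability. By (A4), $\Phi_t(w_{t+1}^2\mathbf 1\{w_{t+1}>\delta\sqrt N\})\to0$ in probability for every $\delta>0$, which gives the conditional Lindeberg condition. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) yields (3). ■

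*Proof of Theorem 3.* Put $\ell_t=-\log u_t$ and $\ell=-\log(1-h)$. Schedules then correspond to partitions of $[0,\ell]$, and $u_r/u_t=e^{-(\ell_r-\ell_t)}$. Let $\kappa_0\le1$ be the infimum in (4).

Given any schedule and allocation, divide $[0,\ell]$ into $k$ equal intervals. The interior $I$ of one of them satisfies $\sum_{j:\ell_j\in I}\mu_j\le\mu/k$. Let $\ell_t$ be the last partition point at or before the left end of $I$, and $\ell_r$ the first at or after its right end. Then $\kappa_{t,r}\le e^{-\ell/k}+\mu/k$. As $k$ is arbitrary, $\bar\kappa\le\kappa_0$.

Conversely, define

$$\psi(x)=\kappa_0-e^{-x},\qquad \Psi(x)=\max\Big\{0,\ \sup_{k\ge1}k\,\psi(x/k)\Big\}.$$

The function $\Psi$ is nondecreasing, and $\Psi(\ell)\le\mu$ by the definition of $\kappa_0$. Since $\psi$ is increasing and concave,

$$\psi(x')\le\psi(x+x'),\qquad k\,\psi(x/k)+\psi(x')\le(k+1)\,\psi\{(x+x')/(k+1)\}.$$

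Thus $\Psi(x+x')\ge\Psi(x)+\psi(x')$ for all $x,x'\ge0$ with $x+x'\le\ell$. Now take

$$\ell_t=t\ell/T,\qquad \mu_t=\Psi(\ell_{t+1})-\Psi(\ell_t). \tag{A9}$$

The total $\sum_t\mu_t$ is at most $\mu$. For $t<r$,

$$\kappa_{t,r}=e^{-(\ell_r-\ell_t)}+\Psi(\ell_r)-\Psi(\ell_{t+1})\ge\kappa_0+e^{-(\ell_r-\ell_t)}-e^{-(\ell_r-\ell_{t+1})}\ge\kappa_0-\ell/T.$$

Letting $T\to\infty$ proves (4).

If $\mu<\mu^*(h)$, some term in (4) is below $1/2$, and Theorem 2 gives an exponent below $1/2$. If $\mu>\mu^*(h)$, every term exceeds $1/2$ and the terms tend to 1, so $\kappa_0>1/2$. For large $T$, (A9) then gives $\bar\kappa>1/2$. Adding $o(\log N)$ moves to each stage ensures that every $m_t\to\infty$ without changing the $\mu_t$, and (3) follows. ■

*Proof of Theorem 4.* Fix $a\in(0,1)$ and put $W=e^{a\Lambda_t}$. By Lemma 3, $\tilde M_tW\le3W/4$ outside a sublevel set of $\Lambda_t$. From every starting point, the chain $\tilde M_t$ therefore visits that set infinitely often. The jump rates are bounded there, so the process does not explode. The measure $\pi_t(\mathrm d\theta)\Lambda_t(\theta)^2\tilde M_t(\theta,\mathrm d\theta')$ is symmetric, so the process leaves $\pi_t$ invariant.

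Its generator satisfies $\mathcal GW=\Lambda_t^2(\tilde M_tW-W)\le C-\Lambda_t^2W/4$. Put $f(\tau,\theta)=e^{-4/\tau}W(\theta)$ for $0<\tau\le1$, and $f(0,\theta)=0$. Then

$$(\partial_\tau+\mathcal G)f\le e^{-4/\tau}\big\{(4\tau^{-2}-\Lambda_t^2/4)W+C\big\}\le4\tau^{-2}e^{-4(1-a)/\tau}+C\le C,$$

as one sees by treating the cases $\Lambda_t\ge4/\tau$ and $\Lambda_t<4/\tau$ separately. Apply Dynkin's formula up to the exit time from $\{\Lambda_t\le k\}$, and let $k\to\infty$ using Fatou's lemma. This gives $\sup_\theta K_tW(\theta)<\infty$.

Since $u_{t+1}/u_t>1/2$, (A1) gives $w_{t+1}^2\le Ce^{a\Lambda_t}$ for some $a<1$. Hence $K_tw_{t+1}^2\le C$ for $1\le t<T$. Together with $\pi_0(w_1^2)<\infty$, this shows that $\Phi_t(w_{t+1}^2)\le C$ for all $t<T$. Backward induction gives $g_t\le Cw_{t+1}$. Also $\mathbb E(R_{t+1}^2\mid\mathcal F_{t-1})\le CR_t^2$, so $\mathbb ER_t^2\le C$. The $D_t$ are martingale differences, and therefore

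$$\operatorname{Var}(R_T)=\sum_{t<T}\mathbb ED_t^2\le\frac1N\sum_{t<T}\mathbb E\{R_t^2\,\Phi_t(g_t^2)\}\le\frac CN.$$

Finally, let $n_t(\theta)$ be the expected number of steps taken at stage $t$ by a particle starting at $\theta$. By stationarity, $\pi_t(n_t)=\pi_t(\Lambda_t^2)<\infty$. Given $\mathcal F_{t-1}$, the expected number of steps per particle is $\eta_{t-1}(w_tn_t)/\eta_{t-1}(w_t)$. By Lemma 1(iii), this tends to $\pi_t(\Lambda_t^2)$ in probability. Markov's inequality completes the proof. ■
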